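# A Complexity Criterion for Root-n Dimension Reduction

Claude

*Autonomous unpublished manuscript*

Ma and Zhu (2012) showed that their semiparametric estimators of a $d$-dimensional central subspace are asymptotically normal when the link function, the covariate regression and the index density all have more than $d/2$ derivatives. We replace these requirements by one condition on the fat-shattering dimension $v(\gamma)$ of a known convex symmetric class whose span is dense and contains the link. If $\gamma^2v(\gamma)\to0$, a balanced version of their estimating equations yields the same normal limit. We assume bounded covariates, $d$ of which have a conditional density, a continuously differentiable link, moment conditions and identification. The covariate distribution needs no smoothness, and for Barron links and sums of ridge functions one derivative suffices in every dimension. We also prove a converse for every bounded convex symmetric class of uniformly Lipschitz functions. When the links are small perturbations of a linear map by members of the class, root-$n$ estimation uniformly over nondegenerate covariate distributions is possible if and only if $\gamma^2v(\gamma)$ is bounded.

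KEY WORDS: Balancing weights; Central subspace; Estimating equations; Fat-shattering dimension; Minimax lower bound.

## 1. INTRODUCTION

Sufficient dimension reduction looks for a $p\times d$ matrix $\beta$ such that a response $Y$ depends on a covariate vector $x$ only through the index $\beta^Tx$ (Li 1991; Cook 1998). Ma and Zhu (2012) derived a family of estimating equations for this problem that needs neither the linearity condition nor the constant variance condition. Their Theorem 1 gives a normal limit at the root-$n$ rate. It assumes densities bounded above and below, and a kernel whose order exceeds $d/2$. That many Lipschitz derivatives are required of the index density and of two conditional expectations given the index. One of these is the regression of a function of $Y$, which we call the link. The other is the regression of a function of $x$.

Other results for unknown designs also tie the root-$n$ rate to smoothness and dimension. The efficient estimators of Ma and Zhu (2013) and Luo, Li, and Yin (2014) rest on kernel smoothing of the nuisance functions. With a fixed amount of smoothness, structural adaptation reaches the root-$n$ rate for $d\le3$ (Hristache et al. 2001), and for $d\le4$ up to logarithms (Dalalyan, Juditsky, and Spokoiny 2008). For neural network estimators, Xu and Yu (2024) proved consistency. To our knowledge, no earlier result determines which classes of links permit root-$n$ estimation of the subspace.

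More is known when the parameter does not enter the argument of the unknown function. Hirshberg and Wager (2021) showed that minimax balancing weights estimate linear functionals efficiently under Donsker conditions on the regression class, with no smoothness of the Riesz representer. Bradic et al. (2019) found that one sufficiently sparse nuisance function can be enough. For the partially linear model, Gu et al. (2026), Gu (2026), and Hu and Simchi-Levi (2026) bound the error in terms of the approximation and stochastic errors of black-box classes. The matching lower bound in the last article is a worst case over all classes with given error budgets. Mou, Wainwright, and Bartlett (2022) used fat-shattering in lower bounds for linear functionals.

Our weights are of the Hirshberg–Wager type, and theirs is the closest earlier method. Two things change here. The link is evaluated at an unknown index, so the weights must be controlled over the parameter space although they need not be smooth in the parameter. We also use the complexity of the class only at the scale $n^{-1/2}$, which is what allows a converse for each class separately.

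The article makes three contributions.

1. We obtain the limit law of Ma and Zhu (2012) for every link class with $\gamma^2v(\gamma)\to0$ and dense span (Theorem 1). Under the regularity conditions of Appendix A.1, the densities need no bounds or smoothness, and the covariate regression is an arbitrary square integrable function. The estimator has no bandwidth.
2. We show that this covers, in every dimension $d$, large classes of links with only one continuous derivative (Section 3).
3. We show that boundedness of $\gamma^2v(\gamma)$ gives a uniform root-$n$ rate for Lipschitz classes, under a bounded response, a quantitative identification condition and a covering condition (Theorem 2). In a model of nearly linear links it is also necessary, for every such class (Theorem 3).

Section 2 constructs the estimator and states its limit law. Section 3 relates the new condition to smoothness conditions. Section 4 locates the boundary of root-$n$ estimation, and Section 5 discusses what remains open. The proofs are in the Appendix.

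## 2. ESTIMATING THE CENTRAL SUBSPACE VIA BALANCED EQUATIONS

We observe $n$ independent copies of $(x,Y)$, where the conditional law of $Y$ given $x$ depends only on $\beta^Tx$. The dimensions $1\le d<p$ are fixed and known. As in Ma and Zhu (2013), we take the upper block of $\beta$ to be the identity. Write $x=(s^T,z^T)^T$ with $s\in\mathbb R^d$, and put
$$\beta=(I_d,\theta^T)^T,\qquad u_\theta=s+\theta^Tz .$$
We identify $\theta$ with $\operatorname{vec}(\theta)\in\mathbb R^q$, $q=d(p-d)$, and write $|\cdot|$ for the Euclidean norm. The true value $\theta_0$ lies in a compact set $\Theta$, and $u=u_{\theta_0}$. All indices take values in a compact convex set $U\subset\mathbb R^d$.

Given real functions $g_l$ and $\alpha_l$, $l=1,\dots,k$, the equations of Ma and Zhu (2012) are $\Psi(\theta)=0$, where
$$\Psi_l(\theta)=E\big([g_l(Y,u_\theta)-E\{g_l(Y,u_\theta)\mid u_\theta\}]\,[\alpha_l(x)-E\{\alpha_l(x)\mid u_\theta\}]\big).\tag{1}$$
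Let $\mu_l(t,t')=E\{g_l(Y,t')\mid u=t\}$. The *links* are the functions $m_l(t)=\mu_l(t,t)$. Define
$$\epsilon_l=g_l(Y,u)-m_l(u),\qquad V_l=\alpha_l(x)-E\{\alpha_l(x)\mid u\}.$$
Let $B$ be the covariance matrix of $(V_l\epsilon_l)_{l\le k}$. Let $A$ be the $k\times q$ matrix whose $l$th row is
$$-E\big[V_l\operatorname{vec}\{z\,\nabla_1\mu_l(u,u)^T\}^T\big],$$
where $\nabla_1$ is the gradient in the first argument. Appendix A.4 verifies that $A$ is the Jacobian of $\Psi$ at $\theta_0$. Thus $A$ and $B$ are the matrices of Ma and Zhu (2012) in this parameterization.

A *link class* is a nonempty, convex, symmetric, uniformly bounded set $\mathcal F$ of continuous functions on $U$. Points $t_1,\dots,t_N$ are *$\gamma$-shattered* if there are levels $c_1,\dots,c_N$ such that, for every $\sigma\in\{-1,1\}^N$, some $f\in\mathcal F$ satisfies
$$\sigma_j\{f(t_j)-c_j\}\ge\gamma,\qquad j=1,\dots,N.$$
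The largest such $N$ is the fat-shattering dimension $v(\gamma)$ (Kearns and Schapire 1994).

Write $\langle a,b\rangle_n=n^{-1}\sum_ia_ib_i$, with norm $\|\cdot\|_n$, and identify a function of the data with its vector of sample values. The imbalance of $w\in\mathbb R^n$ at $\theta$ is
$$I_\theta(w)=\sup_{f\in\mathcal F}|\langle w,f(u_\theta)\rangle_n| .$$
We replace the centered covariate factor in (1) by a nearby vector with small imbalance:
$$\widehat w_l(\theta)=\arg\min_{w\in\mathbb R^n}\big\{\|\alpha_l-w\|_n^2+nI_\theta(w)^2\big\},\qquad \Psi_{n,l}(\theta)=\langle\widehat w_l(\theta),g_l(Y,u_\theta)\rangle_n.\tag{2}$$
This is a strictly convex problem that does not involve the responses. With the grid $\mathcal G_n=\Theta\cap n^{-1/2}\mathbb Z^q$, the estimator is computed as follows.

1. Form $2q+1$ disjoint blocks of $\lfloor n/(2q+1)\rfloor$ observations. Let $\Psi^{(j)}$ be the function (2) computed from block $j$ alone. Let $\widetilde\theta$ minimize $\operatorname{median}_j|\Psi^{(j)}(\theta)|$ over $\mathcal G_n$.
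2. Using the full sample, let $\widehat A$ have columns $\sqrt n\{\Psi_n(\widetilde\theta+n^{-1/2}e_j)-\Psi_n(\widetilde\theta)\}$, where $e_1,\dots,e_q$ are the coordinate vectors.
3. Put $\widehat\theta=\widetilde\theta-(\widehat A^T\widehat A)^{-1}\widehat A^T\Psi_n(\widetilde\theta)$. If this is undefined, put $\widehat\theta=\widetilde\theta$.

Step 1 uses the median device of Nemirovsky and Yudin (1983). Steps 2 and 3 are Le Cam's discretized one-step construction (Le Cam and Yang 2000).

**Theorem 1.** *Let $\mathcal F$ be a link class whose span is dense in $C(U)$ and contains $m_1,\dots,m_k$, and suppose that*
$$\gamma^2v(\gamma)\to0\quad\text{as }\gamma\to0.\tag{3}$$
*Assume conditions (A1)–(A4) of Appendix A.1. In brief, $x$ is bounded and $s$ has a density given $z$; second moment and mean square continuity conditions hold; $\mu_l$ is continuously differentiable in its first argument; and $\theta_0$ is an interior, unique, nonsingular zero of $\Psi$. Then*
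$$\sqrt n(\widehat\theta-\theta_0)\to\mathcal N\{0,\ (A^TA)^{-1}A^TBA(A^TA)^{-1}\}$$
*in distribution. In particular, if $k=q$, then $\sqrt nA(\widehat\theta-\theta_0)\to\mathcal N(0,B)$.*

*Remark 1.* The coordinates of $z$ may be discrete, continuous or mixed. The index density may vanish, be unbounded or be discontinuous. The same is true of $E(\alpha_l\mid u)$. The links must lie in some multiple of $\mathcal F$, but the multiple need not be known.

*Remark 2.* The theorem extends to fixed linear combinations of the products in (1). Premultiply $\Psi$, $\Psi_n$ and $\Psi^{(j)}$ by a fixed matrix, and impose (A4) on the result. The proof is unchanged. The proof also uses the model only through the conditional means in (A3), so the choice $g_l=Y$ covers the central mean subspace.

*Remark 3.* If $\mathcal F$ is the unit ball of a reproducing kernel Hilbert space, then $\widehat w_l(\theta)=(I_n+K_\theta)^{-1}\alpha_l$, where $K_\theta$ is the Gram matrix of the indices.

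## 3. CONNECTION WITH EXISTING CONDITIONS

Let $H(\eta,\mathcal D)$ be the logarithm of the number of supremum-norm balls of radius $\eta$ needed to cover $\mathcal D\subset C(U)$.

**Proposition 1.** *Condition (3) holds in each of the following cases.*

*(a) $\mathcal F$ is a link class with $\eta^2H(\eta,\mathcal F)\to0$.*

*(b) $\mathcal F$ is the closed symmetric convex hull of a set $\mathcal D$ with $\int_0^1H(\eta,\mathcal D)^{1/2}d\eta<\infty$.*

In case (a) the entropy integral may diverge. In case (b) the supremum-norm entropy of $\mathcal F$ itself is not restricted. In the examples below, $U$ is a ball.

### 3.1 Smooth Links

A Hölder ball of order $\nu$ has entropy $O(\eta^{-d/\nu})$ (Kolmogorov and Tikhomirov 1959). Its span is dense, and it satisfies (3) when $\nu>d/2$. Conditions (C2)–(C4) of Ma and Zhu (2012), with smoothness understood on $U$, make the links Hölder of order greater than $d/2+1$. Their setting therefore falls under Theorem 1, given the identification that their Remark 2 calls for. If $g_l$ depends on its second argument, we also need the regularity stated in (A2) and (A3).

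### 3.2 Links With One Derivative

Let $\mathcal D$ consist of the ridge functions $t\mapsto h(\omega^Tt)$, where $|\omega|=1$, $|h|\le1$ and $h$ is 1-Lipschitz. Covering $h$ and $\omega$ separately gives
$$H(\eta,\mathcal D)=O\{\eta^{-1}+d\log(1/\eta)\}.$$
Hence the closed symmetric convex hull $\mathcal F_R$ of $\mathcal D$ satisfies (3) for every $d$.

The span of $\mathcal F_R$ contains all finite sums of Lipschitz ridge functions, so it is dense in $C(U)$. Since $\cos(\omega^Tt+b)/(1+|\omega|)\in\mathcal D$, it also contains every real function in the class of Barron (1993),
$$m(t)=\int e^{i\omega^Tt}\,d\pi(\omega),\qquad \int(1+|\omega|)\,d|\pi|(\omega)<\infty .$$
These functions are continuously differentiable, which gives the following consequence.

**Corollary 1.** *Suppose that the $g_l$ depend on $Y$ only and that (A1), (A2) and (A4) hold. Suppose that each link is a Barron function or a finite sum of continuously differentiable ridge functions. Then the conclusion of Theorem 1 holds with $\mathcal F=\mathcal F_R$, for every $d$.*

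The number of ridge terms and their directions need not be known. The gradient of the link need not be Hölder continuous of any order.

## 4. THE BOUNDARY OF ROOT-n ESTIMATION

We now ask when the root-$n$ rate holds uniformly over covariate distributions.

### 4.1 Sufficiency

Let $\Theta$ be a cube centered at the origin, and let $g(Y)$ take values in $[-1,1]^k$. Fix a known function $m_*:U\to\mathbb R^k$, possibly zero. Suppose that its coordinates and the members of the link class $\mathcal F$ are $L$-Lipschitz.

For $0<\lambda\le1$, let $\mathcal P(\mathcal F,\lambda)$ consist of all laws such that $|z|\le1$, $u_\theta\in U$ for $\theta\in\Theta$, and
$$E\{g(Y)\mid x\}=m(u_{\theta_0})\quad\text{for some }\theta_0\in\Theta,\ m\in m_*+\mathcal F^k,$$
and such that, for all $\theta\in\Theta$ and $f\in3\mathcal F^k$,
$$\Pr\Big\{\max_l|m_l(u_{\theta_0})-m_{*l}(u_\theta)-f_l(u_\theta)|\ge\lambda|\theta-\theta_0|\Big\}\ge\lambda.\tag{4}$$
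Inequality (4) is a quantitative identification condition, in the small-ball form of Mendelson (2015). No density is assumed.

We also need a covering condition.

(B) $\mathcal F$ is a union of convex sets $\mathcal F_1,\dots,\mathcal F_J$ such that the difference of any two members of the same $\mathcal F_j$ has Lipschitz constant at most $\lambda^2/(4\sqrt k)$.

By the Arzelà–Ascoli theorem, (B) holds if the members of $\mathcal F$ have bounded, equicontinuous gradients. It holds with $J=1$ if their Lipschitz constants are at most $\lambda^2/(8\sqrt k)$.

**Theorem 2.** *In this setting, assume (B). There are an estimator $\check\theta$ and constants $c,C>0$, depending only on $k,p,d,\Theta,\lambda,L$ and $J$, such that*
$$\sup_{\mathcal P(\mathcal F,\lambda)}\Pr(|\check\theta-\theta_0|>\rho)\le Ce^{-cn\rho^2}\qquad\text{whenever }v(c\rho)\le cn .$$
*If $\gamma^2v(\gamma)$ is bounded, the inequality holds for all $n$ and $\rho>0$, with $C$ depending also on that bound.*

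The estimator $\check\theta$ is built from tests between convex sets, following Birgé (2006). It is defined in Appendix A.6.

### 4.2 Necessity

Let $\mathcal F$ be any link class on the closed unit ball whose members are uniformly Lipschitz. Extend its members to the ball $U$ of radius 3 by setting $f(t)=f(t/|t|)$ for $|t|>1$. This changes neither $v$ nor the Lipschitz constants. Put
$$\lambda_0=\frac1{12(p-d)},\qquad \lambda=\min\Big\{\frac{\lambda_0}8,\ \frac{(\lambda_0/2)^{1/2}}{24\sqrt d}\Big\},\qquad \ell=\frac{\lambda^2}{8\sqrt d}.$$
Multiply $\mathcal F$ by a positive constant so that its members are bounded by $1/4$ and are $\ell$-Lipschitz. This does not affect whether $\gamma^2v(\gamma)$ is bounded.

Let $\Theta=[-q^{-1/2},q^{-1/2}]^q$. The response has $2^d$ categories, coded as $Y\in\{-1,1\}^d$. Let $\mathcal Q(\mathcal F)$ consist of the laws with the following properties:

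- $x$ has a Lebesgue density, with $|s|\le2$ and $|z|\le1$;
- the smallest eigenvalue of $E\operatorname{cov}(z\mid u)$ is at least $\lambda_0$;
- the coordinates of $Y$ are independent given $x$, and $E(Y\mid x)=u/12+f(u)$ for some $\theta_0\in\Theta$ and $f\in\mathcal F^d$.

The link is injective and $x$ has a density, so the column space of $\beta$ is the central subspace of each of these laws.

**Theorem 3.** *Let $\mathcal F$ and $\mathcal Q(\mathcal F)$ be as above.*

*(a) If $\limsup_{\gamma\to0}\gamma^2v(\gamma)<\infty$, there are an estimator $\check\theta$ and constants $c,C>0$ such that, for all $n$ and $K>0$,*
$$\sup_{\mathcal Q(\mathcal F)}\Pr(\sqrt n|\check\theta-\theta_0|>K)\le Ce^{-cK^2}.$$

*(b) If $\limsup_{\gamma\to0}\gamma^2v(\gamma)=\infty$, then for every sequence of estimators $\bar\theta_n$ and every $K>0$,*
$$\limsup_{n\to\infty}\ \sup_{\mathcal Q(\mathcal F)}\Pr(\sqrt n|\bar\theta_n-\theta_0|>K)\ge1/2.$$

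*Remark 4.* There is no logarithmic gap between (a) and (b), and $v$ need not vary regularly. Smoothness alone does not decide between them. The class $\mathcal F_R$ falls under (a) for every $d$. The full Lipschitz ball has $v(\gamma)\ge c\gamma^{-d}$, as disjoint bumps show, and falls under (b) when $d\ge3$.

## 5. DISCUSSION

The conditions on the three nuisance functions in Ma and Zhu (2012) can be replaced by a condition on the link class alone, provided that kernel residuals are replaced by balancing weights. Theorem 3 shows that this condition cannot be weakened beyond the passage from $o(\gamma^{-2})$ to $O(\gamma^{-2})$ if the root-$n$ rate is to hold uniformly over designs.

Several limits should be noted. Theorem 1 concerns a fixed law, whereas Theorems 2 and 3 concern uniform rates. When $\gamma^2v(\gamma)$ is bounded but does not tend to zero, we obtain the rate but not a normal limit. The lower bound uses covariate densities concentrated near shattered points, and larger link classes may be tractable under further restrictions on the design. Finally, both estimators search a grid of order $n^{q/2}$ points. We make no claim about computation for large $p$, and we report no numerical study.

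## APPENDIX: TECHNICAL DERIVATIONS

Constants $c$ and $C$ may change from line to line. We write $P_n$ for the empirical measure and $[y]=\max\{-1,\min(y,1)\}$. Suprema over $\mathcal F$ are measurable because $C(U)$ is separable.

### A.1. Regularity Conditions for Theorem 1

(A1) The vector $x$ is bounded, and $u_\theta\in U$ for all $\theta\in\Theta$. Given $z$, the vector $s$ has a Lebesgue density $\pi(s\mid z)$.

(A2) $E\alpha_l^2<\infty$, and $E\{g_l(Y,u_\theta)^2\mid x\}\le C$ for all $\theta\in\Theta$. As $\theta\to\theta_0$, $E[\{g_l(Y,u_\theta)-g_l(Y,u)\}^2\mid x]\to0$ in probability.

(A3) $E\{g_l(Y,u_\theta)\mid x\}=\mu_l(u,u_\theta)$ for all $\theta\in\Theta$, where $\mu_l$ and $\nabla_1\mu_l$ are continuous on $U\times U$.

(A4) The point $\theta_0$ is interior to $\Theta$ and is the only zero of $\Psi$ in $\Theta$. The matrix $A$ has rank $q$.

### A.2. A Uniform Law at a Single Scale

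We use Theorem 1 of Mendelson and Vershynin (2003), which states the following for absolute constants $K_0,c_0>0$. Let $\mathcal H$ be a class of $[-1,1]$-valued functions with fat-shattering dimension $v_{\mathcal H}$. For every probability measure $Q$ and $0<\eta<1$, the class is covered by at most $(2/\eta)^{K_0v_{\mathcal H}(c_0\eta)}$ balls of radius $\eta$ in $L^2(Q)$.

**Lemma 1.** *Let $h_1,\dots,h_k$ be measurable functions of $x$, let $\theta\in\Theta$, and let $r>0$. Let $\Phi(x,y)$, $y\in[-1,1]^k$, be measurable, with $|\Phi|\le1$ and $|\Phi(x,y)-\Phi(x,y')|\le\sum_l|y_l-y_l'|$. Put*
$$Z=\sup_{f\in\mathcal F^k}\Big|(P_n-P)\,\Phi\Big(x,\big([\{h_l(x)+f_l(u_\theta)\}/r]\big)_{l\le k}\Big)\Big| .$$
*For each $\xi\in(0,1)$ there is $\kappa=\kappa(\xi,k)>0$ such that $1+v(\kappa r)\le\kappa n$ implies $\Pr(Z>\xi)\le e^{-n\xi^2/8}$.*

*Proof.* Suppose that the class $\{[\{h_l+f(u_\theta)\}/r]:f\in\mathcal F\}$ shatters some points at scale $\eta$. The shattering inequalities remain true when the clipping is removed. Absorbing $h_l$ into the levels shows that $\mathcal F$ shatters the corresponding indices at scale $\eta r$. The clipped class therefore has dimension at most $v(\eta r)$ at scale $\eta$.

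Take $\eta=\xi/(8k)$. By the cited theorem, the class indexing $Z$ has an $L^1(P_n)$ net of radius $\xi/8$ whose log cardinality is at most $H_0=kK_0v(c_0\eta r)\log(2/\eta)$. Symmetrization and the maximal inequality for finite classes give
$$EZ\le\xi/4+2\{2(H_0+\log2)/n\}^{1/2}.$$
This is at most $\xi/2$ if $\kappa$ is small enough. Changing one observation changes $Z$ by at most $2/n$, so the bounded differences inequality finishes the proof. ∎

### A.3. Convergence of the Weights

We omit the subscript $l$. In the next lemma, $\mathcal G_n$ may be any deterministic subset of $\Theta$ whose cardinality is polynomial in $n$. The lemma therefore also applies to the blocks of Step 1.

**Lemma 2.** *Assume (A1), (3), $E\alpha^2<\infty$, and that the span of $\mathcal F$ is dense in $C(U)$. Fix $\theta^*\in\Theta$, and put $a=E(\alpha\mid u_{\theta^*})$ and $V^*=\alpha-a$. For each $\xi>0$ there is $r_0>0$ such that, with probability tending to one,*
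$$\|\widehat w(\theta)-V^*\|_n^2+nI_\theta\{\widehat w(\theta)\}^2\le\xi\qquad\text{for all }\theta\in\mathcal G_n\text{ with }|\theta-\theta^*|\le r_0 .$$

*Proof.* Fix $\eta\in(0,1)$. Truncating $V^*$ and recentering it gives a function $W=W(x)$ and a constant $M\ge1$ with
$$|W|\le M,\qquad E(W\mid u_{\theta^*})=0,\qquad E(W-V^*)^2\le\eta^2 .$$

*Step 1: population imbalance.* Put $h(s,z)=W(s,z)\pi(s\mid z)$. For measurable $\varphi$ with $|\varphi|\le1$,
$$E\{W\varphi(u_\theta)\}=E\int h(t-\theta^Tz,z)\varphi(t)\,dt .$$
This vanishes at $\theta=\theta^*$. Continuity of translations in $L^1$ and dominated convergence give
$$\omega(\theta):=\sup_{|\varphi|\le1}|E\{W\varphi(u_\theta)\}|\le E\int|h(t-\theta^Tz,z)-h(t-\theta^{*T}z,z)|\,dt\to0\tag{A.1}$$
as $\theta\to\theta^*$. Choose $r_0$ so that $\omega(\theta)\le\eta^2/M$ when $|\theta-\theta^*|\le r_0$. For the rest of the proof, $\theta$ ranges over the grid points in this ball.

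*Step 2: a balanced vector near $V^*$.* Put $r=M/(\eta\sqrt n)$. By (3), $v(\kappa r)=o(n)$ for each fixed $\kappa$. Apply Lemma 1 with $k=1$, $h_1=0$, $\Phi=Wy/M$ and tolerance $\eta^2/M^2$, and take a union bound over the grid. With probability tending to one,
$$|\langle W,[f(u_\theta)/r]\rangle_n|\le2\eta^2/M\qquad\text{for all }\theta\text{ and all }f\in\mathcal F .$$
Since $|y-r[y/r]|\le y^2/r$, every $f\in\mathcal F$ with $\|f(u_\theta)\|_n\le n^{-1/2}$ satisfies
$$|\langle W,f(u_\theta)\rangle_n|\le\frac{2r\eta^2}M+\frac M{nr}=\frac{3\eta}{\sqrt n}.$$
A function with larger norm can be scaled down to norm $n^{-1/2}$ without leaving $\mathcal F$. Hence
$$\langle W,f(u_\theta)\rangle_n\le3\eta\|f(u_\theta)\|_n+3\eta n^{-1/2}\qquad\text{for all }f\in\mathcal F .$$
The minimax theorem for a bilinear form on convex sets, one of them compact, now gives
$$\min_{\|e\|_n\le3\eta}I_\theta(W-e)=\sup_{f\in\mathcal F}\big\{\langle W,f(u_\theta)\rangle_n-3\eta\|f(u_\theta)\|_n\big\}\le3\eta n^{-1/2}.$$
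Also $\|W-V^*\|_n\le2\eta$ with probability tending to one. Thus for each $\theta$ there is a vector $w^*$ with $\|w^*-V^*\|_n\le5\eta$ and $nI_\theta(w^*)^2\le9\eta^2$.

*Step 3: comparison.* Let $\mathcal L(w)$ be the objective in (2). Then
$$\mathcal L(w)-\|a\|_n^2=\|V^*-w\|_n^2+nI_\theta(w)^2+2\langle a,V^*-w\rangle_n.\tag{A.2}$$
At $w^*$, the right side is at most $34\eta^2+10\eta\|a\|_n$. The same bound holds at the minimizer $\widehat w$. The inequality $\mathcal L(\widehat w)\le\mathcal L(0)$ also gives
$$\|\widehat w\|_n\le2\|\alpha\|_n,\qquad I_\theta(\widehat w)\le n^{-1/2}\|\alpha\|_n.\tag{A.3}$$

By density of the span, there are $R<\infty$ and $\varphi\in R\mathcal F$ with $E\{a-\varphi(u_{\theta^*})\}^2\le\eta^2$. Decrease $r_0$ so that $|\varphi(u_\theta)-\varphi(u_{\theta^*})|\le\eta$. With probability tending to one, $\|a-\varphi(u_\theta)\|_n\le3\eta$ for all $\theta$, and then
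$$\langle a,\widehat w\rangle_n\le(6\eta+Rn^{-1/2})\|\alpha\|_n .$$
Finally, $\langle a,V^*\rangle_n\to0$ in probability. Substituting in (A.2), we obtain, uniformly in $\theta$,
$$\|V^*-\widehat w\|_n^2+nI_\theta(\widehat w)^2\le34\eta^2+10\eta\|a\|_n+12\eta\|\alpha\|_n+o_p(1).$$
The two empirical norms converge to limits that do not depend on $\eta$. Taking $\eta$ small proves the lemma. ∎

### A.4. Proof of Theorem 1

Let $X$ denote all the covariates in the sample. Write $\Psi_n=D_n+R_n$, where
$$D_{n,l}(\theta)=\langle\widehat w_l(\theta),\mu_l(u,u_\theta)\rangle_n,\qquad R_{n,l}(\theta)=\langle\widehat w_l(\theta),\epsilon_l(\theta)\rangle_n,$$
and $\epsilon_l(\theta)=g_l(Y,u_\theta)-\mu_l(u,u_\theta)$. The weights are functions of $X$, so $E\{R_n(\theta)\mid X\}=0$. By (A2) and (A.3), with probability tending to one,
$$\max_{\theta\in\mathcal G_n}E\{|R_n(\theta)|^2\mid X\}\le C/n.\tag{A.4}$$

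*Step 1: the drift near $\theta_0$.* By (A1) and (A3), uniformly in $x$,
$$\mu_l(u,u_\theta)=m_l(u_\theta)-\operatorname{vec}\{z\nabla_1\mu_l(u,u)^T\}^T(\theta-\theta_0)+o(|\theta-\theta_0|).\tag{A.5}$$
Since $m_l$ lies in a multiple of $\mathcal F$, we have $|\langle\widehat w_l,m_l(u_\theta)\rangle_n|\le CI_\theta(\widehat w_l)$. Apply Lemma 2 at $\theta^*=\theta_0$, the Cauchy–Schwarz inequality and the law of large numbers. For each $\xi>0$ there is then $r_0>0$ such that, with probability tending to one,
$$|D_n(\theta)-A(\theta-\theta_0)|\le\xi(|\theta-\theta_0|+n^{-1/2})\quad\text{for }\theta\in\mathcal G_n,\ |\theta-\theta_0|\le r_0.\tag{A.6}$$

*Step 2: the drift elsewhere.* For $\theta^*\ne\theta_0$, we have $\Psi_l(\theta^*)=E\{V_l^*\mu_l(u,u_{\theta^*})\}$ and $\Psi(\theta^*)\neq0$. By Lemma 2 and continuity of $\mu_l$, there is a neighborhood of $\theta^*$ at whose grid points $|D_n(\theta)|\ge|\Psi(\theta^*)|/2$, with probability tending to one. Finitely many such neighborhoods cover $\{\theta\in\Theta:|\theta-\theta_0|\ge r_0\}$. Combining this with (A.6) and the rank of $A$, we find that with probability tending to one,
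$$|D_n(\theta)|\ge c|\theta-\theta_0|-Cn^{-1/2}\quad\text{for all }\theta\in\mathcal G_n.\tag{A.7}$$

*Step 3: the initial estimator.* Bounds (A.4), (A.6) and (A.7) hold for all $2q+1$ blocks, with other constants, on an event determined by $X$ whose probability tends to one. Condition on $X$ in this event, and put
$$M_n(\theta)=\sqrt n\operatorname{median}_j|\Psi^{(j)}(\theta)| .$$
At the grid point nearest to $\theta_0$, Chebyshev's inequality gives $\Pr(M_n>T\mid X)\le C/T^2$ for large $T$.

Fix such a $T$, and consider a grid point with $\varrho=\sqrt n|\theta-\theta_0|\ge K$, where $K$ is large compared with $T$. By (A.7) and (A.4), each block satisfies $\sqrt n|\Psi^{(j)}(\theta)|\le T$ with conditional probability at most $C/\varrho^2$. The blocks are conditionally independent, and $M_n(\theta)\le T$ requires this of $q+1$ blocks. Therefore
$$\Pr\{M_n(\theta)\le T\mid X\}\le C\varrho^{-2(q+1)} .$$
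The sum of these bounds over the lattice points with $\varrho\ge K$ tends to zero as $K\to\infty$, uniformly in $n$. Letting $K$ and then $T$ increase proves that $\widetilde\theta-\theta_0=O_p(n^{-1/2})$.

*Step 4: linearization.* Let $S_n=(\langle V_l,\epsilon_l\rangle_n)_{l\le k}$. Let $\theta_n\in\mathcal G_n$ be deterministic, with $\theta_n-\theta_0=O(n^{-1/2})$. Then
$$R_{n,l}(\theta_n)-S_{n,l}=\langle\widehat w_l(\theta_n)-V_l,\epsilon_l(\theta_n)\rangle_n+\langle V_l,\epsilon_l(\theta_n)-\epsilon_l\rangle_n .$$
Both terms have conditional mean zero. The first has conditional variance at most $C\|\widehat w_l(\theta_n)-V_l\|_n^2/n$, which is $o_p(1/n)$ by Lemma 2. The second has variance $o(1/n)$ by (A2) and dominated convergence. Together with (A.6), this gives
$$\Psi_n(\theta_n)=S_n+A(\theta_n-\theta_0)+o_p(n^{-1/2}).\tag{A.8}$$

A ball of radius $Kn^{-1/2}$ contains a bounded number of grid points. Hence (A.8) holds uniformly over the grid points in such a ball around $\theta_0$. By Step 3, it holds at $\widetilde\theta$ and at each $\widetilde\theta+n^{-1/2}e_j$. It follows that $\widehat A\to A$ in probability and that
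$$\widehat\theta-\theta_0=-(A^TA)^{-1}A^TS_n+o_p(n^{-1/2}).$$
By (A2), the variables $V_l\epsilon_l$ have mean zero and finite variance. The central limit theorem completes the proof. ∎

*The Jacobian of $\Psi$.* Put $V(\theta)=\alpha-E(\alpha\mid u_\theta)$, and use the notation of Lemma 2 with $\theta^*=\theta_0$. Then
$$V(\theta)-V=\{a-E(a\mid u_\theta)\}-E(V\mid u_\theta).$$
The $L^2$ norms of the two terms are at most $\|a-\varphi(u_\theta)\|_{L^2}$ and $\eta+\{M\omega(\theta)\}^{1/2}$, respectively. Thus $V(\theta)\to V$ in $L^2$. Since $\Psi_l(\theta)=E[V_l(\theta)\{\mu_l(u,u_\theta)-m_l(u_\theta)\}]$, expansion (A.5) yields $\Psi(\theta)=A(\theta-\theta_0)+o(|\theta-\theta_0|)$.

### A.5. Proof of Proposition 1

(a) Functions realizing different sign patterns on a $\gamma$-shattered set are at least $2\gamma$ apart in the supremum norm. Hence $v(\gamma)\log2\le H(\gamma/2,\mathcal F)$.

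(b) Let $t_1,\dots,t_N$ be $\gamma$-shattered. Take half the difference of the functions realizing $\sigma$ and $-\sigma$. This shows that for every sign vector $\sigma$,
$$\gamma N\le\sup_{f\in\mathcal F}\sum_j\sigma_jf(t_j)=\sup_{f\in\mathcal D}\Big|\sum_j\sigma_jf(t_j)\Big| .$$
The set $\mathcal D$ is totally bounded, so it is bounded by some $b$ and is equicontinuous. Given $\eta\in(0,1)$, partition $U$ into finitely many sets, say $N_\eta$, on each of which every $f\in\mathcal D$ oscillates by at most $\eta$.

Pair the points within each set, leaving at most $N_\eta$ unpaired. Give the two points of a pair opposite signs, chosen at random and independently across pairs. Dudley's entropy bound, applied to the increments within pairs, gives
$$\gamma N\le bN_\eta+C\sqrt N\,\mathcal J(\eta),\qquad \mathcal J(\eta)=\int_0^\eta\{1+H(\tau/2,\mathcal D)\}^{1/2}d\tau .$$
Thus $\gamma^2N\le\max\{2bN_\eta\gamma,\ 4C^2\mathcal J(\eta)^2\}$. Let $\gamma\to0$ and then $\eta\to0$. ∎

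### A.6. Proof of Theorem 2

*The estimator.* Equip $(\mathbb R^k)^n$ with the norm $\|y\|_n^2=n^{-1}\sum_i|y_i|^2$, and let $G=(g(Y_i))_{i\le n}$. A *candidate* is a pair $\chi=(\theta,j)$ with $\theta\in\mathcal G_n$ and $j\in\{1,\dots,J\}^k$. Associate with it the compact convex set
$$\mathcal C_\chi=\text{closure of }\{(m_*+f)(u_\theta):f\in\mathcal F_{j_1}\times\dots\times\mathcal F_{j_k}\}\subset(\mathbb R^k)^n .$$

If $\mathcal C_\chi$ and $\mathcal C_{\chi'}$ are disjoint, consider the hyperplane that bisects a shortest segment between them at a right angle. Say that $\chi$ *beats* $\chi'$ if $G$ lies on the side of $\mathcal C_\chi$. Ties, and pairs whose sets intersect, are decided by a fixed ordering.

The *radius* of $(\theta,j)$ is the largest value of $|\theta'-\theta|$ among the candidates $(\theta',j')$ that beat it, or zero if there are none. Let $\check\theta$ be the first component of a candidate of smallest radius.

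*Reductions.* We may assume that $\rho\le\operatorname{diam}(\Theta)$ and that $n\rho^2$ exceeds a large constant, since otherwise the bound is trivial. In particular, $n$ is large. Write $m=m_*+f_0$. Choose $\chi_0=(\theta_n,j^0)$ such that $|\theta_n-\theta_0|\le(q/n)^{1/2}\le\rho/3$ and $f_0$ lies in the product set indexed by $j^0$. Put $e_n=2L(kq/n)^{1/2}$. Then $E(G\mid X)=m(u)$ is within $e_n$ of $\mathcal C_{\chi_0}$.

*Separation.* Let $\theta\in\mathcal G_n$ have $\delta=|\theta-\theta_0|\ge\rho/3$. Put
$$h_f=m(u)-m_*(u_\theta)-f(u_\theta),\qquad f\in3\mathcal F^k .$$
Apply Lemma 1 to the class $3\mathcal F$, with $r=\lambda\delta$, $\Phi=\max_l|y_l|$ and $\xi=\lambda/2$. Its hypothesis follows from $v(c\rho)\le cn$ when $c$ is small. By (4), $P\Phi\ge\lambda$ for every $f$. Moreover, $\Phi\le|h_f|/(\lambda\delta)$. Hence, outside an event of probability at most $|\mathcal G_n|e^{-n\lambda^2/32}$,
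$$\|h_f\|_n\ge\lambda^2\delta/2\qquad\text{for all such }\theta\text{ and all }f\in3\mathcal F^k.\tag{A.9}$$

Let $f_1$ lie in the product set indexed by $j^0$, and let $f_2\in\mathcal F^k$. Then
$$\begin{aligned}(m_*+f_1)(u_{\theta_n})-(m_*+f_2)(u_\theta)={}&h_{f_2-f_1+f_0}+\{(f_1-f_0)(u)-(f_1-f_0)(u_\theta)\}\\&+\{(m_*+f_1)(u_{\theta_n})-(m_*+f_1)(u)\}.\end{aligned}$$
The second term has norm at most $\lambda^2\delta/4$ by (B), and the third has norm at most $e_n$. On the event (A.9), every candidate $\chi=(\theta,j)$ with $\delta\ge\rho/3$ therefore satisfies
$$\operatorname{dist}(\mathcal C_{\chi_0},\mathcal C_\chi)\ge\lambda^2\delta/4-e_n .$$
So $E(G\mid X)$ lies on the side of $\mathcal C_{\chi_0}$, at distance at least $\lambda^2\delta/8-3e_n/2\ge\lambda^2\delta/16$ from the bisecting hyperplane.

*Testing.* The hyperplane is a function of $X$. By Hoeffding's inequality, the conditional probability that $\chi_0$ fails to beat $\chi$ is at most $\exp\{-n\lambda^4\delta^2/(512k)\}$. Summing over the lattice and over the $J^k$ values of $j$ gives at most $Ce^{-cn\rho^2}$. The probability that (A.9) fails has the same bound, because $|\mathcal G_n|\le Cn^{q/2}$ and $\rho$ is bounded.

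Outside these events, the radius of $\chi_0$ is at most $2\rho/3$, and so is that of the selected candidate. If the two candidates differ, one beats the other. Hence $|\check\theta-\theta_n|\le2\rho/3$ and $|\check\theta-\theta_0|\le\rho$.

Finally, if $v(\gamma)\le C_0\gamma^{-2}$, then $v(c\rho)\le cn$ whenever $n\rho^2\ge C_0/c^3$. Smaller values of $n\rho^2$ are absorbed in $C$. ∎

### A.7. Proof of Theorem 3

*Part (a).* Take $k=d$, $g(Y)=Y$ and $m_*(t)=t/12$. Condition (B) holds with $J=1$. By Theorem 2, it suffices to verify (4) on $\mathcal Q(\mathcal F)$.

Let $\Delta=\theta-\theta_0\neq0$ and $\delta=|\Delta|$. Choose a column $\Delta_l$ with $|\Delta_l|\ge\delta/\sqrt d$, and put $Z=\Delta_l^Tz/|\Delta_l|$. Then $|Z|\le1$ and $E\operatorname{var}(Z\mid u)\ge\lambda_0$. For any function $\psi(u)$,
$$\lambda_0\le E\{Z-[\psi(u)]\}^2\le\lambda_0/2+4\Pr\{|Z-\psi(u)|\ge(\lambda_0/2)^{1/2}\},$$
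so the last probability is at least $\lambda_0/8\geq\lambda$. For $f\in3\mathcal F^d$,
$$m_l(u)-m_{*l}(u_\theta)-f_l(u_\theta)=-\frac{|\Delta_l|}{12}\{Z-\psi(u)\}+\{f_l(u)-f_l(u_\theta)\}$$
for a suitable $\psi$. The last term is at most $3\ell\delta\le\lambda\delta$ in absolute value. With probability at least $\lambda$, the first term is at least $2\lambda\delta$ in absolute value. This proves (4).

*Part (b).* We couple a random perturbation of the link with one of the design, as Robins et al. (2009) do for Hölder models. The additional difficulty is that a general class can be controlled only at the shattered points, while the index must vary around them.

*Step 1: interpolation.* Let $t_1,\dots,t_N$ be $\gamma$-shattered points of the unit ball, with $N=v(\gamma)$. Taking half differences as in Appendix A.5, we obtain for each $\sigma$ a member of $\mathcal F$ with $\sigma_jf(t_j)\ge\gamma$ for all $j$. The convex hull of these $2^N$ vectors of values has support function at least $\gamma\sum_j|y_j|$ in each direction $y$. It therefore contains $[-\gamma,\gamma]^N$. Hence there are $f_\sigma\in\mathcal F$ with $f_\sigma(t_j)=\gamma\sigma_j$ for all $j$.

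*Step 2: two families of laws.* Put $r=p-d$ and $\zeta=\sqrt r\,z_1$. Let $0<b\le\gamma$ and $\tau=6\sqrt r\,b$, with $\gamma$ small. Given $\sigma$, generate the covariates as follows. Draw a label $j$ uniformly from $\{1,\dots,N\}$. Given $j$, draw $s$ uniformly from $t_j+[-4\tau,4\tau]^d$. Independently, draw $z$ with density $1+\sigma_j\zeta/2$ relative to the uniform law on $[-r^{-1/2},r^{-1/2}]^r$.

Under $P_{0,\sigma}$, take $\theta_0=0$ and $f=((b/\gamma)f_\sigma,0,\dots,0)$. Under $P_{1,\sigma}$, take $f=0$, and let $\theta_0$ have $(1,1)$ entry $\tau$ and all other entries zero. The conditional means of $Y_1$ are, respectively,
$$s_1/12+(b/\gamma)f_\sigma(s)\qquad\text{and}\qquad s_1/12+b\zeta/2 .$$
Each other coordinate $Y_l$ has conditional mean $s_l/12$ under both laws.

These laws belong to $\mathcal Q(\mathcal F)$; only the eigenvalue condition needs checking. The density of $z$ given $j$ is at least half the uniform density, so $\operatorname{cov}(z\mid j)\succeq I_r/(6r)$. Under $P_{0,\sigma}$, $z$ is independent of $u$ given $j$. Under $P_{1,\sigma}$, the law of $z$ given $(j,u)$ equals its law given $j$ on the event $|u_1-t_{j1}|\le3\tau$. This event contains $\{|s_1-t_{j1}|\le2\tau\}$, so it has probability at least $1/2$. In both cases,
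$$E\operatorname{cov}(z\mid u)\succeq E\operatorname{cov}(z\mid j,u)\succeq I_r/(12r)=\lambda_0I_r .$$

*Step 3: the distance between the mixtures.* Reveal the labels, which can only increase the distance. Let $P'_\sigma$ be $P_{0,\sigma}$ with the conditional mean of $Y_1$ replaced by $s_1/12+b\sigma_j$. Let $\bar P_0$, $\bar P'$ and $\bar P_1$ be the corresponding laws of the whole sample, averaged over uniform $\sigma$.

We use the subadditivity of the squared Hellinger distance $d_H^2$ over products, and its joint convexity. We also use that two sign variables whose means lie in $[-3/4,3/4]$ and differ by $e$ have $d_H^2\le Ce^2$.

The Lipschitz property gives $|(b/\gamma)f_\sigma(s)-b\sigma_j|\le Cb^2/\gamma$ on the cube with label $j$. Therefore
$$d_H^2(\bar P_0,\bar P')\le Cnb^4/\gamma^2.\tag{A.10}$$

Next condition on the labels, whose law is the same under $\bar P'$ and $\bar P_1$. Both mixtures become products over the label values, because the factor for label $j$ involves only $\sigma_j$. If label $j$ occurs once, its two factors coincide. Indeed, for $y=\pm1$,
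$$E_{\sigma_j}\big[(1+\sigma_j\zeta/2)\{1+y(s_1/12+b\sigma_j)\}\big]=1+y(s_1/12+b\zeta/2),$$
and the right side is also the average of $(1+\sigma_j\zeta/2)\{1+y(s_1/12+b\zeta/2)\}$. If label $j$ occurs $n_j\ge2$ times, its factors have $d_H^2\le Cn_jb^2$. The expected number of observations that share a label with another observation is at most $n^2/N$. Thus
$$d_H^2(\bar P',\bar P_1)\le Cn^2b^2/N.\tag{A.11}$$

*Step 4: the choice of scales.* Let $\gamma\to0$ along a sequence on which $M=\gamma^2N\to\infty$. Take
$$n=\lfloor M^{1/2}\gamma^{-2}\rfloor,\qquad b=M^{1/10}n^{-1/2}.$$
Then $b/\gamma\to0$, so the construction applies. The bounds (A.10) and (A.11) are $O(M^{-1/10})$ and $O(M^{-3/10})$. Hence the total variation distance between $\bar P_0$ and $\bar P_1$ tends to zero, while $\sqrt n\,\tau\to\infty$.

The two values of $\theta_0$ are $\tau$ apart. Every estimator therefore has error at least $\tau/2$ with probability at least $1/2-o(1)$ under one of the two mixtures, and hence under one of its components. This proves (b). ∎
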